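\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pev}{P_{\mathrm{ev}}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Minimax-Optimal Score-based Causal Learning in\\ Additive Noise Models with Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of an additive noise model can often be learned from observational data. Nowzohour and B\"uhlmann showed that a nonparametric likelihood score with a penalty of $1/\log n$ per edge does so consistently. We determine how close the competing graphs may come to the true distribution before recovery becomes impossible. Suppose that each node has at most $k$ parents, the edge functions have $s$ derivatives and the unknown noise log-densities have $t$ derivatives, where $s,t\ge3$ and $s>3k/4$. Under growth and tail conditions, the critical Kullback--Leibler gap is of exact order $\max\{n^{-4s/(4s+k)},n^{-4t/(4t+1)}\}$. It is attained by a decomposable, jackknifed likelihood score with a penalty of the same order, and no estimator succeeds at a smaller order. We also show that the uncorrected maximum likelihood score tolerates much smaller penalties than was known, but is inconsistent below the order $n^{-2s/(2s+k)}$.
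\end{abstract}

\section{Introduction}
Conditional independences determine a causal directed acyclic graph (DAG) at most up to Markov equivalence. More can be learned in an additive noise model (ANM), where each variable is a function of its parents plus an independent error. Nonlinear functions or non-Gaussian errors then typically identify the whole graph \citep{Shi06,Hoy09,Pet14}. Identifiability can be weak, however. An edge may be faint, or the model may be almost linear and Gaussian. It is therefore natural to ask how much separation between the candidate graphs is needed at a given sample size.

\citet{NB} score each DAG by its maximized average log-likelihood minus a penalty $a_n$ per edge, treating both the edge functions and the noise densities nonparametrically. For $d$ variables and log-densities of Sobolev smoothness $s>d$, their main theorem gives consistency at each fixed identifiable distribution when $a_n=1/\log n$. They remark that sub-exponential log-densities permit $a_n$ of order $n^{-s/(2s+d)}$. The size of the penalty matters, because it suppresses edges that improve the likelihood by less than $a_n$.

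Other work has given consistency for two variables \citep{Kpo14,Moo16}, guarantees for Gaussian noise \citep{CAM,Zhu23}, for trees \citep{Jak22}, for linear models \citep{Cha25} and under a separation condition on Fisher informations \citep{Kan26}, as well as debiased tests of residual independence \citep{Wor26}. Without additive noise, \citet{Ara24} proves consistency of a greedy search for smooth densities. The closest optimality result is that of \citet{Gao25}, who reduce the minimax rate for learning the Markov equivalence class of a poly-forest to that of conditional independence testing. We are not aware of a published minimax rate for the DAG of an ANM with nonparametric edge functions and nonparametric noise, even for two variables.

We obtain this rate, without logarithmic factors, for general DAGs on a fixed number of nodes. We neither assume faithfulness nor require densities that are bounded away from zero. Our score follows the practical procedure of \citet{NB}: regress, estimate the density of the residuals, and evaluate the likelihood. We undersmooth both fits and remove the resulting loss in likelihood by a half-sample jackknife. Penalty and detectable gap then drop to the rate of nonparametric testing, which is $o(n^{-4/5})$ when all smoothness orders exceed $d$.

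Several ingredients are classical. The half-sample jackknife is due to \citet{Que49}, and bias-corrected cross-validation goes back at least to \citet{Bur89}. Higher-order corrections, undersmoothing and sample splitting are standard in functional estimation \citep{BM95,Rob08,NR18}. \citet{Fan01} showed that suitably tuned likelihood ratios attain optimal testing rates in nested problems, and \citet{LS20} correct the bias of likelihood ratios between two sieve models. Our lower bound uses Ingster's mixture method \citep{IS03}. The new steps are an expansion of the score that holds uniformly for correct and incorrect graphs, and a proof that the perturbed models in the lower bound are separated from \emph{all} ANMs on the competing graphs.

Section~2 defines the score, Section~3 states the assumptions and results, and Section~4 concludes. The proofs are in the appendices.

\section{The Method}
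We observe $n$ independent copies of $X=(X_1,\dots,X_d)$, which has density $p$.

\subsection{Notation and Definitions}
Fix $1\le k\le d-1$. The candidate set $\mathcal D_k$ consists of the DAGs on $\{1,\dots,d\}$ in which each node has at most $k$ parents, so $k=d-1$ gives all DAGs. We write $|D|$ for the number of edges of $D$, $|Q|$ for the volume of a set $Q$, and $\jb{x}=(1+|x|^2)^{1/2}$. Expectation under $p$ is denoted by $P$ or $\E$, and the sample average by $P_n$.

An \emph{ANM density on $D$} is a density
\begin{equation}\label{eq:anm}
q(x)=\prod_{j=1}^d g_j\big(x_j-f_j(x_{\pa_D(j)})\big),
\end{equation}
where the $g_j$ are arbitrary densities and the $f_j$ are arbitrary measurable functions, with $f_j=0$ at nodes without parents. Let $K(p,D)$ be the infimum of the Kullback--Leibler divergence $\KL(p\|q)$ over all such $q$. With $p_D(x)=\prod_jp(x_j|x_{\pa_D(j)})$ we have
\begin{equation}\label{eq:chain}
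\KL(p\|q)=\KL(p\|p_D)+\sum_j\E\,\KL\Big(p(\cdot\,|X_{\pa_D(j)})\,\Big\|\,g_j\big(\cdot-f_j(X_{\pa_D(j)})\big)\Big),
\end{equation}
where the $j$th term involves the conditional density of $X_j$. The \emph{gap} of an ANM with density $p$ and graph $D_0$ is
\[
\Delta=\min\{K(p,D):D\in\mathcal D_k,\ D\ne D_0,\ |D|\le|D_0|\},\qquad\min\varnothing=\infty .
\]
It is positive exactly when no other candidate with at most $|D_0|$ edges carries an ANM with density $p$ (Lemma~\ref{lem:gap}).

\subsection{Jackknifed likelihood estimation}
Given smoothness orders $s$ and $t$, put
\[
\alpha=\min\{s/k,\,t\},\qquad \rho=\rho_n=n^{-4\alpha/(4\alpha+1)},\qquad \omega=e^{-\sqrt{\log n}},\qquad\tau=\rho\omega .
\]
Both fits are piecewise polynomial, with larger cells where data are scarce. The \emph{partition of order $\nu$} built from a sample in $\R^l$ is defined as follows. Divide $\R^l$ into a grid of cubes of side $\omega$, called \emph{tiles}. For a tile $T$, let $\hat u_T$ be $\tau$ plus $\omega^{-l}$ times the fraction of the sample in $T$. Cut each side of $T$ into
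\[
\Big\lceil\omega\,\big(\hat u_T^{3/4}/\rho\big)^{1/(2\nu)}\Big\rceil
\]
equal parts. The resulting cubes are the \emph{cells}. For a cell $Q$, the vector $e_Q$ lists an $L^2(Q)$-orthonormal basis of the polynomials of degree less than $\nu$, extended by zero outside $Q$.

Split the data into seven blocks of size $m=\lfloor n/7\rfloor$. Let $P_1,P_2,P_1',P_2',\Pev$ be the averages over blocks $2,3,5,6,7$, and let $P_0=(P_1+P_2)/2$ and $P_0'=(P_1'+P_2')/2$. For a node $j$ and a set $A\not\ni j$ of at most $k$ nodes, write $Y=X_j$ and $Z=X_A$, and take three steps.
\begin{enumerate}
\item Build the partition of order $s$ from the values of $Z$ in block 1. For $i=0,1,2$ and $z$ in a cell $Q$, set
\[
\hat f_i(z)=e_Q(z)^\top\big(\tau\,\mathrm{Id}+P_i[e_Q(Z)e_Q(Z)^\top]\big)^{-1}P_i[e_Q(Z)Y].
\]
If $A=\varnothing$, set $\hat f_i=0$. Let $R_i=Y-\hat f_i(Z)$.
\item Build the partition of order $t$ from the values of $R_0$ in block 4. For $i,i'=0,1,2$ and $r$ in a cell $I$, set $\hat g_{ii'}(r)=\tau+e_I(r)^\top P'_{i'}[e_I(R_i)]$.
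\item With weights $w_0=2$ and $w_1=w_2=-1/2$, compute
\[
\ell_n(j,A)=\sum_{i,i'=0}^2w_iw_{i'}\,\Pev\log\max\{\hat g_{ii'}(R_i),\tau/2\}.
\]
\end{enumerate}
The estimator $\hat D_n$ is any maximizer over $\mathcal D_k$ of
\[
S_n(D)=\ell_n(D)-a_n|D|,\qquad\text{where}\quad \ell_n(D)=\sum_j\ell_n(j,\pa_D(j)).
\]
The weights have a simple explanation. Sampling noise in a fit lowers its held-out log-likelihood, and to leading order this loss doubles when the training sample is halved. The weights cancel the loss, once for the regression and once for the density estimate.

\section{Theoretical Results}
Fix $L,\beta,\gamma>0$. We work under the following assumptions.
\begin{enumerate}
\item[(A1)] Model: $p$ has the form \eqref{eq:anm} for a graph $D_0\in\mathcal D_k$.
\item[(A2)] Smoothness orders: $s,t\ge3$ are integers and $s>3k/4$.
\item[(A3)] Edge functions: $f_j\in C^s$ and $|\partial^af_j(z)|\le L\jb z^\beta$ for $|a|\le s$.
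\item[(A4)] Noise: $0<g_j(y)\le Le^{-|y|^\gamma}$, $\log g_j\in C^t$, and $|(\log g_j)^{(a)}(y)|\le L\jb y^\beta$ for $0\le a\le t$.
\end{enumerate}
Polynomial edge functions are allowed, as are Gaussian, logistic and finite Gaussian mixture noise. Condition (A2) holds whenever $s,t>d$. All conditions concern the true model. Nothing is assumed about the best approximations on wrong graphs, not even their existence. The statistic $\ell_n$ does not depend on $L$, $\beta$ or $\gamma$.

\begin{theorem}\label{thm:upper}
For every $\xi\in(0,1)$ there are $C$ and $n_0$, depending only on $\xi,d,k,s,t,L,\beta,\gamma$, with the following property. Under (A1)--(A4) and for $n\ge n_0$, with probability at least $1-\xi$,
\begin{equation}\label{eq:main}
\ell_n(D)-\ell_n(D_0)\le C\rho_n-\tfrac12K(p,D)\qquad\text{for all }D\in\mathcal D_k .
\end{equation}
If $a_n>C\rho_n$, then on this event $|\hat D_n|\le|D_0|$ and $K(p,\hat D_n)<2(|D_0|+1)a_n$. In particular, $\hat D_n=D_0$ on this event whenever
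\[
C\rho_n<a_n\le\frac{\Delta}{2(|D_0|+1)} .
\]
\end{theorem}

Thus every penalty with $a_n\to0$ and $a_n/\rho_n\to\infty$ is consistent at each model with $\Delta>0$. Moreover, a suitable multiple of $\rho_n$ recovers $D_0$ with probability $1-\xi$, uniformly over all models whose gap exceeds a constant times $\rho_n$. No method, score-based or not, improves this order.

\begin{theorem}\label{thm:lower}
Assume (A2), $\beta\ge2$, $\gamma\le1$ and $L\ge L_0(k,s,t)$. For every $\xi>0$ there is $c>0$ such that, for all large $n$,
\[
\inf_{\tilde D}\ \sup\ \mathbb P(\tilde D\ne D_0)\ge\tfrac12-\xi .
\]
The infimum is over all estimators, and the supremum is over all models satisfying (A1), (A3), (A4) and $\Delta\ge c\rho_n$.
\end{theorem}

\begin{remark}
The sample size needed at a small gap $\Delta$ is therefore of exact order $\Delta^{-1-1/(4\alpha)}$. If $t\ge s/k$, the models in our lower bound have standard Gaussian noise, so not knowing the noise costs only a constant factor. If $t\le s/k$, they can be taken linear. Hence $n^{-4t/(4t+1)}$ is also the critical gap for linear models with unknown noise satisfying (A4).
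\end{remark}

Theorem~\ref{thm:upper} changes the score of \citet{NB}, and its conditions differ from theirs: we use pointwise derivative bounds and lighter tails, and we compare $p$ with all ANMs rather than with a prescribed class. The next result concerns their own score
\[
\tilde S_n(D)=\sup_{q\in\mathcal P_D}P_n\log q-a_n|D|,
\]
where $\mathcal P_D$ is a given class of ANM densities on $D$.

\begin{proposition}\label{prop:mle}
(a) Let $s>d$, $r\ge1$ and $b>0$. Suppose that each $\mathcal P_D$ consists of positive continuous densities $q$ for which $\jb\cdot^{-b}\log q$ stays in a bounded subset of the Sobolev space $W_r^s(\R^d)$. Suppose that $p\in\mathcal P_{D_0}$, that $\E\jb X^{b+b'}<\infty$ for some $b'>s-d/r$, and that $\inf_{q\in\mathcal P_D}\KL(p\|q)>0$ for all $D\neq D_0$ with $|D|\le|D_0|$. Then maximizing $\tilde S_n$ is consistent whenever $a_n\to0$ and $a_nn^{s/(s+d)}\to\infty$.

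(b) Let $\mathcal P_D$ be defined by (A3) and (A4), with constants as in Theorem~\ref{thm:lower}. Let $X$ be standard normal, so that $D_0$ is empty. There is $c>0$ such that, if $a_n\le cn^{-2s/(2s+k)}$, the probability that $D_0$ maximizes $\tilde S_n$ tends to zero.
\end{proposition}

Part (a) is the setting of \citet{NB} for positive densities, with the moment condition in the form their proof uses and without their variance condition. It covers the penalty $n^{-1/2}$ of their simulations. Part (b) shows that for $t\ge s/k$ the uncorrected score fails with the penalty of optimal order in Theorem~\ref{thm:upper}.

\section{Conclusions}
For smooth ANMs with unknown noise, the smallest gap at which the graph can be recovered has the order of a nonparametric testing rate, and a jackknifed likelihood attains it. The score is a sum of explicit local terms, so it can be used in any search designed for decomposable scores. Our guarantee concerns the global maximizer, for fixed $d$ and given $s,t$. We have not treated growing dimension, adaptation to the smoothness, or orders outside (A2), and we have not studied the score numerically.

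\appendix
\section{Consistency Proof}
Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,k,s,t,L,\beta,\gamma$ and on the exponents $q,\eta$ where these appear. Throughout, $n$ is large. ``With high probability'' (whp) means with probability tending to one uniformly over the models, and $O_P$ is uniform in the same sense. We write $a\prec b$ if, for each $\eta>0$, $|a|\le n^\eta b$ for large $n$. For random quantities this is to hold whp, simultaneously for all cells and arguments. When we condition on earlier blocks, we do so on the whp events already established for them.

Put $J=(n\rho)^2=\rho^{-1/(2\alpha)}$, a positive power of $n$. The noise vector $\epsilon$, with $\epsilon_j=x_j-f_j(x_{\pa_{D_0}(j)})$, satisfies $\jb\epsilon\lesssim\jb x^C$, and $\jb x\lesssim\jb\epsilon^C$ by induction along $D_0$. Hence
\begin{equation}\label{eq:env}
p(x)\lesssim e^{-c|x|^c},\qquad|\log p(x)|\lesssim\jb x^C,\qquad|\partial^ap(x)|\lesssim\jb x^Cp(x)\quad(|a|\le3).
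\end{equation}
Let $\Lambda=(\log n)^{C}$, with the exponent so large that $e^{-c\Lambda^c/3}\le n^{-10}$. Then $\mathbb P(|X|>\Lambda)\lesssim n^{-10}$, so whp all observations have norm at most $\Lambda$. Note that $\Lambda^C\omega\to0$ for every $C$, while $1/\omega\prec1$.

Until the proof of the theorem we fix $(j,A)$. For measurable $f$, let $g_f$ be the density of $Y-f(Z)$, and put
\[
G_f=g_f+\tau,\qquad U=p_Z+\tau,\qquad W=p_{YZ}+\tau .
\]
Statements about $Z$ are void if $A=\varnothing$. We first show that these functions are regular, whether or not $A$ is the true parent set.

\begin{lemma}\label{lem:reg}
For $q\ge0$, $\eta\in(0,1)$ and all measurable $f$:
\begin{enumerate}
\item[(a)] $U,G_f\lesssim1$, $\ \int\jb z^qp_Z^\eta\lesssim1$, and $\int\jb y^qp_{YZ}(y,z)\,dy\lesssim\min\{\Lambda^qU(z),U(z)^{1-\eta}\}$;
\item[(b)] $|\nabla U|+W\lesssim\Lambda^CU$ and $|\partial_yW|+|\partial_y^2W|\lesssim\Lambda^CW$;
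\item[(c)] $|G_f'|+|G_f''|+|G_f'''|\lesssim\min\{\Lambda^CG_f,G_f^{1-\eta}\}$.
\end{enumerate}
In particular, $U$ and $G_f$ vary by a factor $1+o(1)$ on each tile.
\end{lemma}
\begin{proof}
Each of $p_Z(z)$, $p_{YZ}(y,z)$ and $g_f(r)$ is an integral of $p$ over some of the coordinates. For $g_f(r)$ we substitute $x_j=r+f(x_A)$ and integrate over the others. For any such integral, \eqref{eq:env} gives $\int\jb x^qp\lesssim1$ and $\int_{|x|>\Lambda}\jb x^qp\lesssim n^{-10}\le\tau$. Splitting at $|x|=\Lambda$, or using H\"older's inequality, we get
\[
\int\jb x^qp\lesssim\min\Big\{\Lambda^q\Big(\tau+\int p\Big),\ \Big(\int p\Big)^{1-\eta}\Big\}.
\]
The derivative bounds follow by differentiating under the integral, which \eqref{eq:env} justifies. Finally, $p_{YZ}(y,z)\le\int|\partial_yp_{YZ}(y',z)|\,dy'\lesssim\Lambda^CU(z)$ and $p_Z(z)\lesssim e^{-c|z|^c}$.
\end{proof}

Let $u$ be either $U$, with $(l,\nu)=(|A|,s)$, or some $G_f$, with $(l,\nu)=(1,t)$. Let $B$ be the union of the tiles meeting $[-\Lambda^2,\Lambda^2]^l$. From now on we only consider cells $Q\subset B$. With $u_Q$ the value of $u$ at the centre of $Q$, put
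\[
\pi_Q=|Q|u_Q,\qquad\sigma_Q=(n\pi_Q)^{-1/2},\qquad\bar e_Q=|Q|^{1/2}e_Q,\qquad\theta=\frac3{8\alpha}<\frac12 .
\]
By scaling, $|\bar e_Q|\lesssim1$. Call a partition \emph{adapted to $u$} if each cell has side $h_Q\asymp(\rho/u_Q^{3/4})^{1/(2\nu)}$.

\begin{lemma}\label{lem:part}
The partition of order $\nu$ built from $m$ independent points with density $u-\tau$ is whp adapted to $u$. An adapted partition has at most $n$ cells in $B$, and
\begin{equation}\label{eq:cells}
\pi_Q^{-1}\lesssim Ju_Q^{\theta-1},\qquad\sigma_Q\lesssim n^{-c},\qquad u_Q\sigma_Q^3\lesssim n^{-c}\rho .
\end{equation}
\end{lemma}
\begin{proof}
The mean of $\hat u_T$ is the average of $u$ over $T$. By Chebyshev's inequality, $\hat u_T$ is within a factor $2$ of its mean except with probability $O(1/(n\tau\omega^l))\prec J^{-1/2}$. The number of tiles in $B$ is $\prec1$, so whp this holds for all of them. Rounding changes only constants, because $\tau^{3/4}/\rho\ge n^c$. This proves the first claim.

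Since $l/\nu\le1/\alpha$, we have $|Q|^{-1}\lesssim(u_Q^{3/4}/\rho)^{1/(2\alpha)}=Ju_Q^\theta$. This gives the first bound in \eqref{eq:cells}, and at most $CJ|B|\le n$ cells. Next,
\[
\sigma_Q^2\lesssim(J/n)u_Q^{\theta-1}\le(J/n)\tau^{\theta-1}=J^{-1/4}\omega^{\theta-1}\lesssim n^{-c}.
\]
The resulting bound for $u_Q\sigma_Q^3$ is a monomial in $u_Q\in[\tau,C]$, so it is largest at an endpoint. The endpoint values are $O(\tau n^{-c})$ and $O((J/n)^{3/2})$. Finally $(J/n)^{3/2}=\rho\cdot n^{3/2}\rho^2\le\rho n^{-c}$, because $\alpha>3/4$.
\end{proof}

The next lemma describes the effect of the jackknife. We will apply it to both estimation steps.

\begin{lemma}\label{lem:jack}
Fix a partition adapted to $u$, and suppose $\int_Bu^{\theta/4}\lesssim1$. Let $V=V(X)$ have a density that is $\lesssim u$ on $B$, and write $1_Q=1\{V\in Q\}$. Assume:
\begin{enumerate}
\item[(i)] $T_Q=T_Q(X)$ are vectors of fixed dimension that vanish unless $V\in Q$. They satisfy $\E|T_Q|^2\lesssim u_Q^{-\theta/4}/\pi_Q$, and $\E|T_Q|^q\prec\pi_Q^{1-q}$ for each $q\ge2$.
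\item[(ii)] $F(x,\delta)$ vanishes if $\delta=0$ or $V(x)\notin B$. It is $C^3$ in $|\delta|\le c$, with third derivatives $\lesssim\Lambda^C$. The variable $\chi=|\nabla_\delta F(X,0)|+|\nabla_\delta^2F(X,0)|$ has $\E\chi^q\lesssim1$ for each $q$.
\end{enumerate}
Put $\delta_{Qi}=(P_i-P)T_Q$, $\mu_Q=\E[1_Q\nabla_\delta F(X,0)]$ and $\Psi=\sum_Q\mu_Q^\top T_Q$. Then (i) implies $|\delta_{Qi}|\prec\sigma_Q$, and (i) and (ii) together imply
\[
\sum_{i=0}^2w_i\,\Pev\sum_Q1_QF(X,\delta_{Qi})=(P_0-P)\Psi+O_P(\rho).
\]
The same holds with $P_i'$ in place of $P_i$.
\end{lemma}
\begin{proof}
Rosenthal's inequality gives $\E|\delta_{Qi}|^q\prec\sigma_Q^q+\sigma_Q^{2q-2}\lesssim\sigma_Q^q$. Markov's inequality with large $q$ and a union bound give $|\delta_{Qi}|\prec\sigma_Q$. Write $F'$ and $F''$ for the gradient and Hessian at $\delta=0$. Since $\delta_{Q0}=(\delta_{Q1}+\delta_{Q2})/2$, the pure squares cancel in Taylor's formula:
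\[
\sum_iw_iF(X,\delta_{Qi})=F'^\top\delta_{Q0}+\tfrac12\delta_{Q1}^\top F''\delta_{Q2}+\mathrm{Rem},\qquad\mathrm{Rem}\prec\sigma_Q^3 .
\]
By \eqref{eq:cells}, $\E\sum_Q1_Q\sigma_Q^3\lesssim|B|n^{-c}\rho$, so the remainders contribute $O_P(\rho)$. The two main terms contribute $(P_0-P)\Psi+E_1+(E_2+E_3)/2$, where, with $H_Q=\E[1_QF'']$,
\begin{gather*}
E_1=(\Pev-P)\sum_Q1_QF'^\top\delta_{Q0},\qquad
E_2=(\Pev-P)\sum_Q1_Q\delta_{Q1}^\top F''\delta_{Q2},\\
E_3=\sum_Q\delta_{Q1}^\top H_Q\delta_{Q2}.
\end{gather*}
We claim that each of these has second moment at most a constant times
\[
\Sigma=n^{-2}\sum_Q\E[1_Q\chi^2]\,u_Q^{-\theta/2}/\pi_Q .
\]
For $E_1$ and $E_2$, condition on the $\delta_{Qi}$. Then use that the cells are disjoint, the blocks are independent, $\E|\delta_{Qi}|^2\lesssim\sigma_Q^2u_Q^{-\theta/4}$, and $\sigma_Q,u_Q\lesssim1$. The term $E_3$ is the two-sample average of the doubly centred version of the kernel $\sum_QT_Q(x)^\top H_QT_Q(x')$. Its $m^2$ summands are uncorrelated, and centring does not increase the second moment. So $\E E_3^2\le m^{-2}\sum_Q|H_Q|^2(\E|T_Q|^2)^2$, and $|H_Q|^2\lesssim\pi_Q\E[1_Q\chi^2]$ proves the claim.

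By \eqref{eq:cells}, $\Sigma\lesssim Jn^{-2}\E[\chi^2u(V)^{\theta/2-1}1\{V\in B\}]$. This expectation is bounded by H\"older's inequality, since $\chi$ has bounded moments and $\E[u(V)^{\theta/4-1}1\{V\in B\}]\lesssim\int_Bu^{\theta/4}\lesssim1$. Thus $\Sigma\lesssim Jn^{-2}=\rho^2$.
\end{proof}

We now condition on block 1, so that the partition for $Z$ is fixed and adapted to $U$. We keep the letter $B$ for the region in $\R^{|A|}$, and write $B'$ for the corresponding interval of residuals. The matrix
\[
M_Q=\tau\,\mathrm{Id}+\E[e_Q(Z)e_Q(Z)^\top]=\int_Qe_Qe_Q^\top U
\]
has all eigenvalues of order $U_Q$. Define the population fit $\bar f=e_Q^\top M_Q^{-1}\E[e_Q(Z)Y]$ on each $Q\subset B$. Set $\bar f=0$ outside $B$, and also if $A=\varnothing$. Put
\[
\bar R=Y-\bar f(Z),\qquad\bar g=g_{\bar f},\qquad G=G_{\bar f},\qquad G_i=G_{\hat f_i},\qquad\|h\|^2=\int_{B'}h^2/G .
\]
Lemma~\ref{lem:reg}(a) gives $|\bar f|\lesssim\min\{\Lambda,U^{-\eta}\}$ for each $\eta>0$, and hence $\E|\bar R|^q\lesssim1$ for each $q$. By H\"older's inequality, and since $\tau^\eta\Lambda^C\to0$,
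\begin{equation}\label{eq:int}
\int\bar g^{\,\eta}+\int_{B'}G^\eta+\int_BU^\eta\lesssim1\qquad\text{for each }\eta\in(0,1).
\end{equation}
Consider the pair
\begin{equation}\label{eq:T}
T_Q=\Big(|Q|^{-1/2}M_Q^{-1}e_Q(Z)\bar R,\ \ M_Q^{-1}e_Q(Z)e_Q(Z)^\top\Big).
\end{equation}
We have $|T_Q|\lesssim\jb{\bar R}1\{Z\in Q\}/\pi_Q$, so condition (i) of Lemma~\ref{lem:jack} holds with $V=Z$, by Lemma~\ref{lem:reg}(a). Write $(P_i-P)T_Q=(\zeta_{Qi},N_{Qi})$. Subtracting the normal equations of $\bar f$ from those of $\hat f_i$ gives, on $Q$,
\begin{equation}\label{eq:fhat}
\hat f_i-\bar f=\bar e_Q^\top(\mathrm{Id}+N_{Qi})^{-1}\zeta_{Qi}.
\end{equation}
Thus $\hat f_i-\bar f\prec\sigma_Q$ and $\hat f_i-\bar f-\bar e_Q^\top\zeta_{Qi}\prec\sigma_Q^2$ on $Q$. Whp there are no data outside $B$, and then $\hat f_i=0$ there. Consequently, whp, $|X|\le\Lambda$ implies $\bar R,R_0,R_1,R_2\in B'$.

The next lemma shows that the regression error hardly affects the density of the residuals.

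\begin{lemma}\label{lem:stab}
Whp, $\|G_i-G\|^2\le n^{-c}\rho$ and $G/2\le G_i\le2G$ on $B'$, for $i=0,1,2$.
\end{lemma}
\begin{proof}
Assume $A\neq\varnothing$, as otherwise $G_i=G$. Let $W_r(z)=W(r+\bar f(z),z)$, and let $\sigma(z)=\sigma_Q$ on $Q$. We have $W_r\prec U$ and $\int_BW_r\le\bar g(r)+\tau|B|\prec G(r)$. Expand $g_{\hat f_i}(r)=\int p_{YZ}(r+\hat f_i(z),z)\,dz$ around $\bar f$. By Lemma~\ref{lem:reg}(b), $W$ changes by a bounded factor over a distance $n^{-c}$ in $y$, and
\[
G_i(r)-G(r)=\sum_Qv_Q(r)^\top\zeta_{Qi}+\mathrm{Rem}(r),\qquad\mathrm{Rem}(r)\prec\int_BW_r\sigma^2 .
\]
Here $v_Q(r)=\int_Q\partial_yW(r+\bar f(z),z)\,\bar e_Q(z)\,dz$, so $|v_Q(r)|\prec\int_QW_r\prec\pi_Q$. The sum is a centred average, and the $T_Q$ have disjoint supports. Its variance is therefore
\[
\prec\sum_Q|v_Q(r)|^2/(n\pi_Q)\prec G(r)/n .
\]
By Cauchy--Schwarz and \eqref{eq:cells}, $\mathrm{Rem}(r)^2\prec G(r)\int_BU\sigma^4\prec G(r)n^{-c}\rho$. Divide by $G(r)$ and integrate over $B'$. As $1/n=J^{-1/2}\rho$, Markov's inequality gives the first claim with a smaller $c$.

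Both $G$ and $G_i$ vary by a factor $1+o(1)$ on tiles. If $G_i/G\notin[1/2,2]$ at a point of $B'$, its tile contributes $\gtrsim\tau\omega=\rho\omega^2$ to $\|G_i-G\|^2$. This contradicts the first claim.
\end{proof}

By Lemmas~\ref{lem:part} and~\ref{lem:stab}, the partition in step 2 is whp adapted to $G_0$, and hence to $G$. Let $\Pi$ be the $L^2(B')$-projection onto its piecewise polynomials of degree less than $t$. On each cell, $\Pi$ preserves integrals, reproduces these polynomials and is bounded in the supremum norm. Therefore $\Pi G_f=(1+o(1))G_f$ uniformly on $B'$. Also $\|\Pi h\|\lesssim\|h\|$, because $G$ is nearly constant on cells. Put
\[
H=H(j,A)=\int_{B'}G\log\frac G{\Pi G}=\int_{B'}\Big(G\log\frac G{\Pi G}-G+\Pi G\Big)\asymp\|G-\Pi G\|^2 .
\]
Let $g^\circ$ be the density proportional to $G$ on $B'$ and to $\bar g(r)+\tau\jb r^{-2}$ elsewhere. Its normalizing constant is $1+O(\tau\Lambda^2)=1+o(\rho)$. Put
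\[
\kappa=\kappa(j,A)=\E\,\KL\big(p(\cdot\,|Z)\,\big\|\,g^\circ(\cdot-\bar f(Z))\big).
\]
We can now expand the local score. The error is controlled by the misfit $H+\kappa$, which the score itself penalizes.

\begin{lemma}\label{lem:local}
$\ \ell_n(j,A)=\Pev\log g^\circ(\bar R)-H+O_P\big(\rho+\sqrt{\rho(H+\kappa)}\big)$.
\end{lemma}
\begin{proof}
\emph{Step 1: the density estimate.} Condition on blocks 1--4 and fix $i$. Apply Lemma~\ref{lem:jack} to the averages $P'_{i'}$, with $u=G$, $V=R_i$, $T_I=|I|^{-1/2}e_I(R_i)/u_I$, and
\[
F(X,\delta)=\log\big(1+u_I\,\bar e_I(R_i)^\top\delta/\Pi G_i(R_i)\big)\qquad\text{if }R_i\in I .
\]
The hypotheses hold by \eqref{eq:int}, because $|T_I|\lesssim1_I/\pi_I$ and the derivatives of $F$ are bounded. On $I$ we have $\hat g_{ii'}=\Pi G_i+u_I\bar e_I^\top\delta_{Ii'}$. This is $(1+o(1))G_i$ whp, so the truncation at $\tau/2$ is inactive. On $\{R_i\in B'\}$ we have $\Psi=\Pi\big((G_i-\tau)/\Pi G_i\big)(R_i)$. Since $\|\tau\|^2\le\tau|B'|\le\rho$, Lemma~\ref{lem:stab} gives
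\[
\Var\Psi\le\E(\Psi-1)^2\lesssim n^{-10}+\|G_i-\tau-\Pi G_i\|^2\lesssim H+\rho .
\]
Put $v=1_{B'}\log(\Pi G_i/G)$. Whp all residuals lie in $B'$, and $1/n\le\rho$, so
\begin{multline}\label{eq:step1}
\sum_{i'}w_{i'}\Pev\log\max\{\hat g_{ii'}(R_i),\tau/2\}\\
=\Pev\log G(R_i)+\Pev v(R_i)+O_P(\rho+\sqrt{\rho H}).
\end{multline}

\emph{Step 2: the projection.} We have $\int Gv^2\lesssim\|\Pi G_i-G\|^2\lesssim H+\rho$. Chebyshev's inequality bounds $(\Pev-P)v(R_i)$, and Cauchy--Schwarz bounds $\int(G_i-\tau-G)v$. Together they give
\[
\Pev v(R_i)=\int Gv+O_P(\rho+\sqrt{\rho H}).
\]
Let $h=\Pi(G_i-G)$. Then $\|h\|^2\lesssim\rho$ and $\int_{B'}h=\int_{B'}(G_i-G)=O(n^{-10})$. The ratio $1+h/\Pi G$ is bounded above and away from zero, so
\begin{align*}
\int Gv&=-H+\int_{B'}G\log\Big(1+\frac h{\Pi G}\Big)\\
&=-H+\int_{B'}h+\int_{B'}h\,\frac{G-\Pi G}{\Pi G}+O(\|h\|^2)=-H+O(\rho+\sqrt{\rho H}).
\end{align*}
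Insert this into \eqref{eq:step1} and sum over $i$. As $\sum_iw_i=1$,
\begin{equation}\label{eq:step2}
\ell_n(j,A)=\sum_iw_i\Pev\log G(R_i)-H+O_P(\rho+\sqrt{\rho H}).
\end{equation}

\emph{Step 3: the regression.} If $A=\varnothing$, then $R_i=\bar R$. Otherwise condition on block 1 only, which determines $G$. Apply Lemma~\ref{lem:jack} with $u=U$, $V=Z$, the $T_Q$ of \eqref{eq:T}, and
\[
F\big(X,(\zeta,N)\big)=\log G\big(\bar R-\bar e_Q(Z)^\top(\mathrm{Id}+N)^{-1}\zeta\big)-\log G(\bar R)\qquad\text{if }Z\in Q .
\]
By Lemma~\ref{lem:reg}(c), the third derivatives are $\lesssim\Lambda^C$, and $\chi\lesssim G(\bar R)^{-\eta}$ for each $\eta>0$. So (ii) follows from \eqref{eq:int}.

Let $\psi=G'/G$ and $\bar\psi(z)=\E[\psi(\bar R)|Z=z]$. Then $\mu_Q=(-\E[\bar\psi(Z)\bar e_Q(Z)],0)$, and Cauchy--Schwarz gives
\[
\Var\Psi\prec\sum_Q|\mu_Q|^2/\pi_Q\lesssim\E\bar\psi(Z)^2 .
\]
The function $\psi\bar g=\bar g'\bar g/(\bar g+\tau)$ is the derivative of a function of $\bar g$. The Lipschitz density $\bar g$ vanishes at $\pm\infty$, so $\int\psi\bar g=0$. Moreover $|\psi|\prec1$ and $\|g^\circ-\bar g\|_1\le\rho$. Hence
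\[
|\bar\psi(z)|\prec\|p(\cdot+\bar f(z)|z)-g^\circ\|_1+\rho,
\]
and Pinsker's inequality gives $\Var\Psi\prec\kappa+\rho^2$. Since $1/n=J^{-1/2}\rho$, we get $(P_0-P)\Psi=O_P(\rho+\sqrt{\rho\kappa})$. By \eqref{eq:fhat}, the sum in \eqref{eq:step2} is thus $\Pev\log G(\bar R)+O_P(\rho+\sqrt{\rho\kappa})$. Finally, $\log G=\log g^\circ+o(\rho)$ on $B'$.
\end{proof}

So far we have used only three derivatives of $p$. The full smoothness is needed only for the true parent sets.

\begin{lemma}\label{lem:true}
If $A=\pa_{D_0}(j)$, then whp $H+\kappa\lesssim\rho$.
\end{lemma}
\begin{proof}
Write $Y=f(Z)+\epsilon$, where $\epsilon$ has density $g$ and is independent of $Z$. With $b=f-\bar f$ we have $\bar R=\epsilon+b(Z)$ and $\bar g(r)=\E g(r-b(Z))$. By (A4), $|g^{(t)}(y)|\lesssim\jb y^Cg(y)\lesssim g(y)^{15/16}$. Jensen's inequality gives $|G^{(t)}|\lesssim G^{15/16}$. Taylor approximation gives $|G-\Pi G|\lesssim h_I^tG^{15/16}$ on each cell $I$, and $h_I^{2t}\asymp\rho G^{-3/4}$ there. So $H\lesssim\rho\int_{B'}G^{1/8}\lesssim\rho$.

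Next, $\log g^\circ\ge\log\bar g-o(\rho)$. Also $\E\log\bar g(\bar R)\ge\E\log g(\bar R)$, since $\bar g$ is the density of $\bar R$. Taylor's formula, (A4) and $\E(\log g)'(\epsilon)=0$ give
\[
\kappa\le\E\big[\log g(\epsilon)-\log g(\epsilon+b(Z))\big]+o(\rho)\lesssim\E\big[b(Z)^2\jb{b(Z)}^\beta\big]+\rho .
\]
If $A=\varnothing$, then $b=0$. Otherwise, on a cell $Q$,
\[
\bar f=e_Q^\top M_Q^{-1}\int_Qe_QfU-\tau\,e_Q^\top M_Q^{-1}\int_Qe_Qf .
\]
As an operator on $f$, the first term reproduces polynomials of degree less than $s$ and is bounded in the supremum norm. By (A3), $|b(z)|\lesssim\jb z^\beta(h_Q^s+\tau/U_Q)$ on $Q$. Outside $B$ we have $b=f$. Hence, by Lemma~\ref{lem:reg}(a),
\[
\E\big[b(Z)^2\jb{b(Z)}^\beta\big]\lesssim\rho\int\jb z^Cp_Z^{1/4}+\tau\Lambda^C+\E\big[\jb Z^C1\{Z\notin B\}\big]\lesssim\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $D\in\mathcal D_k$, let $q_D$ be the ANM density on $D$ built from the functions $\bar f$ and densities $g^\circ$ of the pairs $(j,\pa_D(j))$. It depends only on block 1. Put
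\[
K_D=\KL(p\|q_D),\qquad\Gamma_D=K_D+\sum_jH(j,\pa_D(j))\ge K(p,D).
\]
By \eqref{eq:chain}, $\sum_j\kappa(j,\pa_D(j))\le K_D$, with equality for $D=D_0$. So $\Gamma_{D_0}\lesssim\rho$ whp, by Lemma~\ref{lem:true}.

Let $\lambda=\log(q_D/p)$. By \eqref{eq:env} and $\tau\jb r^{-2}\lesssim g^\circ(r)\lesssim1$, we have $|\lambda(x)|\lesssim\log n+\jb x^C$. For all real $\lambda$, $\lambda^2\lesssim(1+|\lambda|)(e^\lambda-1-\lambda)$. Also $P(e^\lambda-1-\lambda)=K_D$. Splitting at $|x|=\Lambda$ gives $P\lambda^2\prec K_D+n^{-2}$, and therefore $\Pev\lambda=-K_D+O_P(\rho+\sqrt{\rho K_D})$. Summing Lemma~\ref{lem:local} over the nodes, we obtain
\[
\ell_n(D)=\Pev\log p-\Gamma_D+O_P\big(\rho+\sqrt{\rho\Gamma_D}\big).
\]
There are finitely many graphs. So for a constant $M$ and all large $n$, with probability at least $1-\xi$, we have $\Gamma_{D_0}\le M\rho$ and each error term is at most
\[
M\big(\rho+\sqrt{\rho\Gamma_D}\big)\le\Gamma_D/2+(M+M^2/2)\rho
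\]
in absolute value. Subtracting the expansions for $D$ and $D_0$ gives \eqref{eq:main}. If $a_n>C\rho$, then on this event
\[
0\le S_n(\hat D_n)-S_n(D_0)<a_n\big(1+|D_0|-|\hat D_n|\big)-\tfrac12K(p,\hat D_n),
\]
which implies the remaining claims.
\end{proof}

Finally we justify the interpretation of the gap given in Section~2.

\begin{lemma}\label{lem:gap}
$K(p,D)=0$ if and only if $p$ is almost everywhere equal to an ANM density on $D$.
\end{lemma}
\begin{proof}
One direction is clear. If $K(p,D)=0$, then \eqref{eq:chain} gives $p=p_D$. Fix $j$ and let $Z=X_{\pa_D(j)}$. By \eqref{eq:chain}, Pinsker's inequality and passage to a subsequence, there are $f^N,g^N$ with $\|p(\cdot|z)-g^N(\cdot-f^N(z))\|_1\to0$ for almost all values $z$ of $Z$. Fix one such value $z_0$. Then $p(\cdot|z)$ is an $L^1$-limit of translates of $p(\cdot|z_0)$. The translations are bounded by tightness, so $p(\cdot|z)$ is itself a translate. The shift is the difference of the lower medians, which is measurable in $z$.
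\end{proof}

\section{Proof of the Lower Bound}
Let $\varphi$ be the standard normal density. Fix a nonzero $C^\infty$ function $\phi$ supported in $(0,1)$, with $|\phi|\le1$ and $\int\phi=0$. Divide $[0,1]^l$ into $M^l$ equal cubes. For the cube $Q$ with lower corner $z^Q$, and for signs $\sigma=(\sigma_Q)$, put
\begin{equation}\label{eq:bumps}
v_Q(z)=\lambda\prod_{i=1}^l\phi\big(M(z_i-z_i^Q)\big),\qquad v_\sigma=\sum_Q\sigma_Qv_Q .
\end{equation}
Below, $M\to\infty$ and $\lambda M\to0$. Since $\int\phi=0$, the integral of $v_\sigma$ in one coordinate against a function with bounded Lipschitz constant on $[0,1]$ is $O(\lambda/M)=o(\lambda)$.

In an ANM, the conditional densities of a node are translates of each other. We quantify violations of this property by $\mathrm{dist}(\mu_1,\mu_2)=\inf_a\|\mu_1-\mu_2(\cdot+a)\|_1$.

\begin{lemma}\label{lem:shift}
Let $\lambda\to0$. For $i=1,2$, let $\mu_i=\varphi(1+u_i)+o(\lambda)$ in $L^1$, where $\|u_i\|_\infty\lesssim\lambda$ and $\|u_i'\|_\infty=o(1)$. Suppose there is $\chi$ with $|\chi|\le1$, $\int\chi\varphi'=o(1)$ and $\int\chi\varphi(u_1-u_2)\gtrsim\lambda$. Then $\mathrm{dist}(\mu_1,\mu_2)\gtrsim\lambda$.
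\end{lemma}
\begin{proof}
It suffices to consider $a$ with $\|\mu_1-\mu_2(\cdot+a)\|_1\le\lambda$. Then $\|\varphi-\varphi(\cdot+a)\|_1\lesssim\lambda$, so $|a|\lesssim\lambda$. As $\|(\varphi u_2)'\|_1=o(1)$, we get $\mu_1-\mu_2(\cdot+a)=\varphi(u_1-u_2)-a\varphi'+o(\lambda)$ in $L^1$. Now integrate against $\chi$.
\end{proof}

We use the lemma through the following \emph{pairing argument}. Let $V=X_{\pa_D(j)}$. Suppose that a volume-preserving bijection $v\mapsto v'$ joins two sets of volume $\gtrsim1$ on which $V$ has density $\gtrsim1$, and that the conditional densities of $X_j$ satisfy $\mathrm{dist}(p(\cdot|v),p(\cdot|v'))\gtrsim\lambda$. For any $f,g$, the triangle inequality gives $\E\|p(\cdot|V)-g(\cdot-f(V))\|_1\gtrsim\lambda$. Then $K(p,D)\gtrsim\lambda^2$, by \eqref{eq:chain} and Pinsker's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(l,\nu)$ be $(k,s)$ or $(1,t)$, chosen so that $\alpha=\nu/l$. In \eqref{eq:bumps} take $M=\lceil\rho^{-1/(2\nu)}\rceil$ and $\lambda=\vartheta\sqrt\rho$, with a small constant $\vartheta\in(0,1]$. The derivatives of $v_\sigma$ up to order $\nu$ are bounded, so the models below satisfy (A3) and (A4) if $L_0$ is large enough. Since $M^l\ge J$, any numbers $0\le b_Q\lesssim\lambda^2/M^l$ satisfy
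\begin{equation}\label{eq:ingster}
\E\exp\Big(n\sum_Q\sigma_Q\sigma_Q'b_Q\Big)\le\exp\Big(\frac{n^2}2\sum_Qb_Q^2\Big)\le e^{C\vartheta^4}
\end{equation}
for independent uniform signs $\sigma,\sigma'$. Variables not mentioned below are isolated and standard normal.

\emph{Case i). $(l,\nu)=(k,s)$.} Let $p_0$ be standard normal, with the empty graph and hence $\Delta=\infty$. Under $p_\sigma$, let $Z=(X_1,\dots,X_k)$ be standard normal and $Y=X_{k+1}=v_\sigma(Z)+\epsilon$, with standard normal $\epsilon$. Its graph $D_0$ is the star pointing to $Y$. We have
\[
\int\frac{p_\sigma p_{\sigma'}}{p_0}=\E e^{v_\sigma(Z)v_{\sigma'}(Z)}\le1+\sum_Q\sigma_Q\sigma_Q'\E v_Q(Z)^2+\lambda^4,
\]
and $n\lambda^4\to0$. By \eqref{eq:ingster}, the uniform mixture of the $p_\sigma^{\otimes n}$ has $\chi^2$-divergence $O(\vartheta^4)+o(1)$ from $p_0^{\otimes n}$.

To bound the gap of $p=p_\sigma$, let $D\ne D_0$ have at most $k$ edges, and put $F_j=\{j\}\cup\pa_D(j)$. Suppose first that no $F_j$ contains $\{1,\dots,k+1\}$. The chain rule gives
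\[
\KL(p\|p_D)\ge\KL(p\|p_0)-\sum_j\KL(p_{F_j}\|p_{0,F_j}),
\]
where the subscript $F_j$ denotes the marginal. Here $\KL(p\|p_0)=\E v_\sigma(Z)^2/2\asymp\lambda^2$. If $F_j$ omits $Y$, its term vanishes. Otherwise it omits a coordinate of $Z$, say $X_1$. The likelihood ratio after integrating out $X_1$ is
\[
\int e^{yv_\sigma(z)-v_\sigma(z)^2/2}\varphi(z_1)\,dz_1=1+O\big((\lambda/M+\lambda^2)e^{2|y|}\big).
\]
The corresponding $\chi^2$-divergence, and hence the $j$th term, is $o(\lambda^2)$. So $K(p,D)\gtrsim\lambda^2$.

If some $F_j$ contains $\{1,\dots,k+1\}$, then $D$ is a star on these nodes pointing to a coordinate of $Z$, say $X_1$. For $|y|\le2$, the density of $X_1$ given $(X_2,\dots,X_k,Y)=(z,y)$ is $\varphi(1+yv_\sigma(\cdot,z))+o(\lambda)$ in $L^1$. By the product form \eqref{eq:bumps}, $\int\varphi\,v_\sigma(\cdot,z)^2\gtrsim\lambda^2$ for $z$ in a subset of $[0,1]^{k-1}$ of volume $\gtrsim1$. (For $k=1$ there is no $z$.) For these $z$ and $y\in[1,2]$, pair $(z,y)$ with $(z,-y)$. Lemma~\ref{lem:shift} applies with $\chi=v_\sigma(\cdot,z)/\lambda$, and again $K(p,D)\gtrsim\lambda^2$.

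\emph{Case ii). $(l,\nu)=(1,t)$.} Let $\varphi_*$ be the $N(0,4/3)$ density, and let $X_2=X_1/2+\epsilon$ with standard normal $\epsilon$. Let $X_1$ have density $\varphi_*$ under $p_0$, and $\varphi_*+v_\sigma$ under $p_\sigma$. Then
\[
\int p_\sigma p_{\sigma'}/p_0=1+\sum_Q\sigma_Q\sigma_Q'\int v_Q^2/\varphi_* .
\]
By \eqref{eq:ingster}, the mixture of the $p_\sigma^{\otimes n}$, which have graph $1\to2$, has $\chi^2$-divergence $O(\vartheta^4)$ from $p_0^{\otimes n}$. The density $p_0$ is symmetric in $x_1,x_2$. Exchanging these variables gives a second mixture with the same property and graph $2\to1$.

To bound the gap of $p=p_\sigma$, let $D\neq D_0$ have at most one edge. If $1$ and $2$ are not adjacent, then $K(p,D)$ is at least the mutual information of $X_1$ and $X_2$. This is $\gtrsim1$, since $p_\sigma\to p_0$ in $L^1$. Otherwise $D$ is $2\to1$. For $y\in[0,3]$, the density of $X_1-y/2$ given $X_2=y$ is $\varphi(1+u_y)+o(\lambda)$, where $u_y=(v_\sigma/\varphi_*)(\cdot+y/2)$. Pair $y\in[0,1]$ with $y+2$. The functions $u_y$ and $u_{y+2}$ have disjoint supports, so Lemma~\ref{lem:shift} applies with $\chi=v_\sigma(\cdot+y/2)/\lambda$. Thus $K(p,D)\gtrsim\lambda^2$.

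In both cases we have two priors on models with $\Delta\gtrsim\vartheta^2\rho$. They have different graphs, and their sample distributions are at total variation distance $O(\vartheta^2)+o(1)$. Under one of the priors, any estimator therefore errs with probability at least $1/2-O(\vartheta^2)-o(1)$. It remains to choose $\vartheta$ small.
\end{proof}

\section{Proofs for the Uncorrected Score}
\begin{proof}[Proof of Proposition~\ref{prop:mle}(a)]
We use the following entropy bound \citep{HT94}, which also underlies the bracketing bound of \citet{NP07} used by \citet{NB}. If $b'>s-d/r>0$, a set of functions $h$ with $\jb\cdot^{b'}h$ bounded in $W_r^s(\R^d)$ can be covered by $\exp(C\varepsilon^{-d/s})$ balls of radius $\varepsilon\in(0,1)$ in the supremum norm.

Apply it to $h=\jb\cdot^{-b-b'}\log q$. We obtain at most $\exp(C\varepsilon^{-d/s})$ members $q_i$ of $\mathcal P_D$ such that
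\begin{equation}\label{eq:net}
\sup_{q\in\mathcal P_D}P_n\log(q/p)\le\max_iP_n\log(q_i/p)+\varepsilon P_n\jb X^{b+b'} .
\end{equation}
Markov's inequality gives $\mathbb P(P_n\log(q_i/p)>x)\le e^{-nx}$. For $\varepsilon=n^{-s/(s+d)}$ we have $n\varepsilon=\varepsilon^{-d/s}$, so the right side of \eqref{eq:net} is at most $O_P(\varepsilon)=o_P(a_n)$. For $D=D_0$ the left side is nonnegative. Hence graphs with more edges than $D_0$ lose with probability tending to one.

For any other $D\ne D_0$, fix $\varepsilon$ so small that $\varepsilon\E\jb X^{b+b'}<\inf_{q\in\mathcal P_D}\KL(p\|q)$. By the law of large numbers, the right side of \eqref{eq:net} has a negative limit. Since $a_n\to0$, this graph loses too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mle}(b)]
Compare the empty graph with the star from $Z=(X_1,\dots,X_k)$ to $Y=X_{k+1}$. Their maximized likelihoods differ only in the factor for $Y$. Let $g$ depend only on the observations of $Y$ and maximize $P_n\log g(Y)$ under (A4), up to an error $1/n$. Put $\psi=-(\log g)'$.

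By (A4), $\log g(0)\ge-L$ and $\log g(y_0)\le-L-1$ for a constant $y_0$, and $\psi'$ is bounded on $[0,y_0]$. So $|\psi|\ge c$ on a subinterval of $[0,y_0]$ of length $c$. By the Glivenko--Cantelli theorem and the law of large numbers, whp $P_n\psi^2\gtrsim1$ and $P_n\psi^4+P_n\jb Y^\beta\lesssim1$. Condition on such observations of $Y$, which are independent of those of $Z$.

In \eqref{eq:bumps} take $l=k$, $M=\lceil n^{1/(2s+k)}\rceil$ and $\lambda=\vartheta M^{-s}$ with $\vartheta\le1$, so that every $v_\sigma$ satisfies (A3). Let $T_Q=P_n[\psi(Y)v_Q(Z)]$, and let $\sigma_Q$ be its sign. Taylor's formula gives
\[
P_n\log g\big(Y-v_\sigma(Z)\big)-P_n\log g(Y)\ge\sum_Q|T_Q|-C\lambda^2 .
\]
We have $\Var T_Q\asymp\lambda^2/(nM^k)$. Since $M^k\le n$, the fourth central moment of $T_Q$ is $\lesssim(\Var T_Q)^2$. By H\"older's inequality, $\E|T_Q|\ge\frac12\E|T_Q-\E T_Q|\gtrsim\lambda(nM^k)^{-1/2}$. Thus
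\[
\E\sum_Q|T_Q|\gtrsim\lambda(M^k/n)^{1/2}\ge\lambda M^{-s}.
\]
Changing the value of $Z$ in one observation changes $\sum_Q|T_Q|$ by at most $2\lambda|\psi(Y)|/n$. By the Efron--Stein inequality the sum has variance $O(\lambda^2/n)$, which is negligible against its squared mean. So whp the star gains at least $(c\vartheta-C\vartheta^2)M^{-2s}-1/n$ in average log-likelihood. For small $\vartheta$ this is $\gtrsim n^{-2s/(2s+k)}$, which exceeds $ka_n$ if the constant in the statement is small enough.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Aragam(2024)]{Ara24} B.~Aragam. Greedy equivalence search for nonparametric graphical models. arXiv:2406.17228, 2024.
\bibitem[Birg\'e and Massart(1995)]{BM95} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 1995.
\bibitem[B\"uhlmann et~al.(2014)]{CAM} P.~B\"uhlmann, J.~Peters and J.~Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. \emph{Ann. Statist.} 42, 2014.
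\bibitem[Burman(1989)]{Bur89} P.~Burman. A comparative study of ordinary cross-validation, $v$-fold cross-validation and the repeated learning-testing methods. \emph{Biometrika} 76, 1989.
\bibitem[Chaudhuri et~al.(2025)]{Cha25} A.~Chaudhuri, A.~Bhattacharya, B.~Sarkar and Y.~Ni. Consistent DAG selection for Bayesian causal discovery under model misspecification. arXiv:2508.00993, 2025.
\bibitem[Fan et~al.(2001)]{Fan01} J.~Fan, C.~Zhang and J.~Zhang. Generalized likelihood ratio statistics and Wilks phenomenon. \emph{Ann. Statist.} 29, 2001.
\bibitem[Gao et~al.(2025)]{Gao25} M.~Gao, Y.~Wang and B.~Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.
\bibitem[Haroske and Triebel(1994)]{HT94} D.~Haroske and H.~Triebel. Entropy numbers in weighted function spaces and eigenvalue distributions of some degenerate pseudodifferential operators I. \emph{Math. Nachr.} 167, 1994.
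\bibitem[Hoyer et~al.(2009)]{Hoy09} P.~Hoyer, D.~Janzing, J.~Mooij, J.~Peters and B.~Sch\"olkopf. Nonlinear causal discovery with additive noise models. \emph{NIPS} 21, 2009.
\bibitem[Ingster and Suslina(2003)]{IS03} Yu.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Jakobsen et~al.(2022)]{Jak22} M.~Jakobsen, R.~Shah, P.~B\"uhlmann and J.~Peters. Structure learning for directed trees. \emph{JMLR} 23, 2022.
\bibitem[Kang et~al.(2026)]{Kan26} B.~Kang, D.~Lee, E.~Song and G.~Park. Local Fisher information enables sparse causal discovery. arXiv:2610.04291, 2026.
\bibitem[Kpotufe et~al.(2014)]{Kpo14} S.~Kpotufe, E.~Sgouritsa, D.~Janzing and B.~Sch\"olkopf. Consistency of causal inference under the additive noise model. \emph{ICML}, 2014.
\bibitem[Liao and Shi(2020)]{LS20} Z.~Liao and X.~Shi. A nondegenerate Vuong test and post selection confidence intervals for semi/nonparametric models. \emph{Quant. Econ.} 11, 2020.
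\bibitem[Mooij et~al.(2016)]{Moo16} J.~Mooij, J.~Peters, D.~Janzing, J.~Zscheischler and B.~Sch\"olkopf. Distinguishing cause from effect using observational data: methods and benchmarks. \emph{JMLR} 17, 2016.
\bibitem[Newey and Robins(2018)]{NR18} W.~Newey and J.~Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
\bibitem[Nickl and P\"otscher(2007)]{NP07} R.~Nickl and B.~P\"otscher. Bracketing metric entropy rates and empirical central limit theorems for function classes of Besov- and Sobolev-type. \emph{J. Theoret. Probab.} 20, 2007.
\bibitem[Nowzohour and B\"uhlmann(2016)]{NB} C.~Nowzohour and P.~B\"uhlmann. Score-based causal learning in additive noise models. \emph{Statistics} 50, 2016. arXiv:1311.6359.
\bibitem[Peters et~al.(2014)]{Pet14} J.~Peters, J.~Mooij, D.~Janzing and B.~Sch\"olkopf. Causal discovery with continuous additive noise models. \emph{JMLR} 15, 2014.
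\bibitem[Quenouille(1949)]{Que49} M.~Quenouille. Approximate tests of correlation in time-series. \emph{J. Roy. Statist. Soc. B} 11, 1949.
\bibitem[Robins et~al.(2008)]{Rob08} J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 2008.
\bibitem[Shimizu et~al.(2006)]{Shi06} S.~Shimizu, P.~Hoyer, A.~Hyv\"arinen and A.~Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{JMLR} 7, 2006.
\bibitem[Wornbard et~al.(2026)]{Wor26} J.~Wornbard, Z.~Shen, D.~Meunier and A.~Gretton. Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526, 2026.
\bibitem[Zhu et~al.(2023)]{Zhu23} Z.~Zhu, F.~Locatello and V.~Cevher. Sample complexity bounds for score-matching: causal discovery and generative modeling. arXiv:2310.18123, 2023.
\end{thebibliography}

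\end{document}
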